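\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{A Short Proof of the Efficiency of GMM\\ under Approximate Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rochet (2010) bounded the mean square distance between the two-step GMM estimators computed from an exact and from an approximate moment function. We give a simpler proof, in which one deterministic inequality places both estimators near the same linear statistic. Under the same assumptions, it improves the remainder $o(1)$ in Rochet's theorem to $O(1/n)$. The same argument covers the continuous updating estimator and gives Chamberlain's efficiency bound.
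\end{abstract}

\noindent\textbf{Keywords}: GMM; Approximate Constraint; Linearization.

\section{Introduction}

Suppose that a parameter $\theta_0$ is identified by the equation
\[ \int \Phi(\theta_0,x)\,d\mu(x)=0, \]
where $\mu$ is known only through an i.i.d.\ sample of size $n$. The two-step generalized method of moments (GMM) of Hansen (1982) gives an efficient estimator $\hat\theta$. When $\Phi$ must be simulated, as in McFadden (1989), or computed numerically, the method is run with a substitute $\Phi_m$ and returns another estimator $\hat\theta_m$. For a substitute of accuracy $\varphi_m^{-1}$, the main result of Rochet (2010, Theorem 4.1) states that
\begin{equation}\label{rochet}
n\,\E\|\hat\theta_m-\hat\theta\|^2=O(n\varphi_m^{-2})+o(1).
\end{equation}

Rochet's proof, the only one of \eqref{rochet} known to us, compares the two procedures stage by stage: the preliminary estimators in $L^6$, the weighting matrices in $L^3$, then the contrasts, their gradients and the final estimators in $L^2$. At both stages it needs tail bounds, uniform in $\theta$, for the contrast and its Hessian.

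We instead compare each estimator with one linear statistic $T_n$. We gather all errors into a single number $s$ and show that $\|\hat\theta_m-T_n\|\le Cs^2$, sample by sample. The exact estimator is the special case $\Phi_m=\Phi$. The preliminary estimators are never compared with each other, and there are no Hessians of contrasts, no tail bounds and no chain of H\"older inequalities. The only probabilistic computation is the fourth moment of a sample mean.

The ingredients are classical. Linearizing the first order condition is the usual route to asymptotic normality, see Hansen (1982) and Newey and McFadden (1994). Reading the rate of an estimator from the size of its residual is an idea found in Pakes and Pollard (1989), and our covering argument is that of Wald (1949). Boundedness is used to obtain moments of functions of sample means in Cram\'er (1946). Robinson (1988) and Kristensen and Salani\'e (2017) study differences between implicitly defined estimators, and Rochet (2012) gives an analogue of \eqref{rochet} in probability for generalized empirical likelihood. Close in technique, Jiang et al.\ (2026) derive the mean squared error of GMM, for exact moments of the form $T(x)-\E_\theta T$, from a linearization with quadratic remainder on an event of high probability. Our contribution is to arrange these ideas into a short proof of \eqref{rochet}. That proof uses no result of these papers.

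Section \ref{sec2} sets out the model. Section \ref{sec3} introduces the linear statistic and the efficiency bound, and Section \ref{sec4} states the results on approximate constraints. The Appendix contains all the proofs.

\section{The model}\label{sec2}

Let $X_1,\dots,X_n$ be independent with law $\mu$ on an open set $\mathcal X\subset\R^q$, and let $\mu_n$ be their empirical measure. We write $\nu f=\int f\,d\nu$. Given $\Phi:\Theta\times\mathcal X\to\R^k$, with $\Theta\subset\R^d$ and $k\ge d$, put $F(\theta,\nu)=\nu\Phi(\theta,\cdot)$. Derivatives are taken in $\theta$, and $\nabla\Phi$ is a $d\times k$ matrix. We use Euclidean norms for vectors and operator norms for linear and bilinear maps; other choices only affect constants. We set $\|f\|_{S}=\sup_{\theta\in S}\|f(\theta)\|$. The assumptions are those of Rochet (2010), with the same numbering.

\begin{itemize}
\item \textbf{Assumption 1:} $\Theta$ is compact.
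\item \textbf{Assumption 2:} $F(\cdot,\mu)$ is continuous and vanishes at exactly one point $\theta_0$, which is interior to $\Theta$.
\item \textbf{Assumption 3:} Each $\Phi(\cdot,x)$ is continuous, and $\|\Phi(\cdot,x)\|_\Theta$ has a $\mu$-integrable majorant.
\item \textbf{Assumption 4:} Each $\Phi(\cdot,x)$ is of class $C^2$ on an open neighborhood $\mathcal N\subset\Theta$ of $\theta_0$, and $\|\nabla\Phi(\cdot,x)\|_{\mathcal N}$ and $\|\nabla^2\Phi(\cdot,x)\|_{\mathcal N}$ have $\mu$-integrable majorants.
\item \textbf{Assumption 5:} With $\Phi_0=\Phi(\theta_0,\cdot)$, both $D=\mu\nabla\Phi(\theta_0,\cdot)$ and $V=\mu(\Phi_0\Phi_0^\top)$ have full rank.
\end{itemize}
Throughout, $\kappa$ denotes a common integrable majorant in Assumptions 3 and 4. The efficiency bound in this model is $B=(DV^{-1}D^\top)^{-1}$ (Qin and Lawless, 1994). As in Rochet (2010), an estimator is asymptotically efficient if $n$ times its variance tends to $B$.

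\section{Estimation of the parameter}\label{sec3}

For a symmetric positive definite matrix $M$, let $\overline\theta_M(\nu)$ be a minimizer of $F(\theta,\nu)^\top MF(\theta,\nu)$ over $\Theta$. The GMM estimator with weight $M$ is $\overline\theta_M(\mu_n)$. Its first order behavior is governed by
\[ L_M=(DMD^\top)^{-1}DM,\qquad\text{which satisfies}\quad L_MD^\top=I. \]

The efficiency bound for $\overline\theta_M$ in the model without moment restriction is computed, as in Rochet (2010), along the paths $\mu_t=(1+tg)\mu$, where $g$ is bounded and $\mu g=0$. It is the covariance matrix of the efficient influence function. This is the centered, square integrable function $\ell$ such that $\overline\theta_M(\mu_t)=\theta_0+t\,\mu(\ell g)+o(t)$ for all such $g$; see van der Vaart (1998, Chapter 25).

\begin{theorem}[Chamberlain (1987); Rochet (2010), Theorem 3.1]\label{bound}
Let Assumptions 1 to 4 hold, with $D$ of rank $d$ and $V$ finite, so that the formula below is defined. The efficiency bound for $\overline\theta_M$ is
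\[ L_MVL_M^\top=(DMD^\top)^{-1}(DMVMD^\top)(DMD^\top)^{-1}. \]
\end{theorem}

For $M=V^{-1}$ this matrix equals $B$. Writing $L=L_{V^{-1}}$, we therefore take as our reference the linear statistic
\[ T_n=\theta_0-L\,\mu_n\Phi_0. \]
It has mean $\theta_0$ and variance $B/n$, and $\sqrt n(T_n-\theta_0)$ converges in law to $N(0,B)$ by the central limit theorem.

\section{Dealing with an approximate constraint}\label{sec4}

Let $\Phi_m$ be approximations of $\Phi$, independent of the sample, and let $\varphi_m$ be positive numbers tending to infinity. For $\theta\in\Theta$, let $W(\theta)$ be the inverse of the covariance matrix of $\Phi(\theta,X_1)$, so that $W(\theta_0)=V^{-1}$. Let $\hat W$ and $\hat W_m$ be estimators of $W$ built from $\Phi$ and $\Phi_m$. We may take them symmetric, since passing to symmetric parts changes no contrast and increases none of the errors below.

\begin{itemize}
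\item \textbf{Assumption 6:} The majorant $\kappa$ satisfies $\mu\kappa^{12}<\infty$.
\item \textbf{Assumption 7:} Both $\|\Phi_m(\cdot,x)-\Phi(\cdot,x)\|_\Theta$ and $\|\nabla\Phi_m(\cdot,x)-\nabla\Phi(\cdot,x)\|_{\mathcal N}$ are at most $\kappa_m(x)/\varphi_m$, where $\sup_m\E\,\kappa_m(X_1)^{12}<\infty$.
\item \textbf{Assumption 8:} $\hat W$ is differentiable on $\mathcal N$. Uniformly in $m$ and $n$, the variables $\sqrt n\|\hat W-W\|_\Theta$ and $\sqrt n\|\nabla\hat W-\nabla W\|_{\mathcal N}$ are bounded in $L^6$, and $\varphi_m\|\hat W_m-\hat W\|_\Theta$ is bounded in $L^3$.
\end{itemize}

Put $a_m(\theta)=\mu_n\Phi_m(\theta,\cdot)$. The approximate two-step estimator $\hat\theta_m$ is defined by
\[
\tilde\theta_m\in\operatorname*{argmin}_{\Theta}\|a_m\|^2,\qquad
\tilde W_m=\hat W_m(\tilde\theta_m),\qquad
\hat\theta_m\in\operatorname*{argmin}_{\Theta}\,a_m^\top\tilde W_ma_m,
\]
with any measurable choice of minimizers. The exact estimator $\hat\theta$ is defined likewise from $\Phi$ and $\hat W$.

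\begin{theorem}[Robustness of two-step GMM]\label{main}
Under Assumptions 1 to 8, there is a constant $C$ such that, for all $m$ and $n$,
\begin{equation}\label{result}
\E\|\hat\theta_m-T_n\|^2+\E\|\hat\theta-T_n\|^2\le C(\varphi_m^{-2}+n^{-2}).
\end{equation}
Consequently,
\[ n\,\E\|\hat\theta_m-\hat\theta\|^2=O(n\varphi_m^{-2})+O(n^{-1}). \]
If $n\to\infty$ and $n/\varphi_m^2\to0$, then $\sqrt n(\hat\theta_m-\theta_0)$ converges in law to $N(0,B)$ and $n\operatorname{var}(\hat\theta_m)\to B$. Thus $\hat\theta_m$ is $\sqrt n$-consistent and asymptotically efficient.
\end{theorem}

This contains \eqref{rochet}. The proof uses less than is assumed: the exponents $12,12,6,3$ in Assumptions 6 to 8 can be lowered to $4,2,4,2$, and the conditions on the derivative of $\hat W$ can be dropped.

The continuous updating estimator (CUE) of Hansen et al.\ (1996) lets the weight vary with $\theta$. Its approximate version minimizes $a_m(\theta)^\top\hat W_m(\theta)a_m(\theta)$ over $\Theta$. We need only the following part of Rochet's ninth assumption, which also has conditions on the second derivatives of $\hat W$ and $W$.

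\begin{itemize}
\item \textbf{Assumption 9:} $\hat W_m$ is differentiable on $\mathcal N$, and $\varphi_m\|\nabla\hat W_m-\nabla\hat W\|_{\mathcal N}$ is bounded in $L^3$ uniformly in $m$ and $n$.
\end{itemize}

\begin{corollary}[Robustness of CUE]\label{cue}
Under Assumptions 1 to 9, the conclusions of Theorem \ref{main} hold for the approximate and exact CUE.
\end{corollary}

\section{Appendix}

\subsection{Technical lemmas}

This subsection is deterministic. It uses only Assumptions 1 to 4 and the rank of $D$. Let $K=1+\mu\kappa$ and $\sigma=\min_{\|u\|=1}\|D^\top u\|>0$. Fix an open ball $U$ centered at $\theta_0$, with closure in $\mathcal N$ and radius at most $\min\{1,\sigma/(2K)\}$. The letter $\nu$ denotes a probability measure with $\nu\kappa<\infty$.

\begin{lemma}\label{cover}
There are $c>0$ and measurable functions $h_1,\dots,h_J$, with $|h_j|\le\kappa$ and $\mu h_j\ge c$, such that $\|F(\tau,\nu)\|\ge\min_j\nu h_j$ for all $\nu$ and all $\tau\in\Theta\setminus U$.
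\end{lemma}

\noindent\textit{Proof.} Given $\theta\in\Theta\setminus U$, let $v=F(\theta,\mu)/\|F(\theta,\mu)\|$. For an open ball $S$ centered at $\theta$, put
\[ h(x)=\inf_{\tau\in S\cap\Theta}v^\top\Phi(\tau,x). \]
By continuity the infimum can be taken over a countable set, so $h$ is measurable. Moreover $|h|\le\kappa$, and $\|F(\tau,\nu)\|\ge\nu h$ for $\tau\in S\cap\Theta$. As $S$ shrinks, $\mu h\to\|F(\theta,\mu)\|>0$ by dominated convergence, so we can choose $S$ with $\mu h>0$. Finitely many such balls cover the compact set $\Theta\setminus U$. \hfill$\square$

\medskip
Let $Y$ be the vector formed by the entries of $\Phi_0$ and $\nabla\Phi(\theta_0,\cdot)$ together with $\kappa,h_1,\dots,h_J$. Each coordinate of $Y$ is bounded in absolute value by $\kappa$. We consider a measure $\nu$, a map $a:\Theta\to\R^k$ differentiable on $U$, and a number $s\in[0,1]$ such that
\begin{equation}\label{H}
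\|\nu Y-\mu Y\|\le s,\qquad \|a-F(\cdot,\nu)\|_\Theta\le s^2,\qquad \|\nabla a-\nu\nabla\Phi\|_U\le s.
\end{equation}
Since $\mu\Phi_0=0$, these conditions give $\|\nu\Phi_0\|\le s$ and $\|a(\theta_0)\|\le2s$. Suppose that $\tau$ minimizes $a(\theta)^\top A(\theta)a(\theta)$ over $\Theta$, where the symmetric matrices $A(\theta)$ have their eigenvalues in $[w_-,w_+]\subset(0,\infty)$. Comparing the values at $\tau$ and $\theta_0$ yields
\begin{equation}\label{res}
\|a(\tau)\|\le2\sqrt{w_+/w_-}\;s.
\end{equation}

\begin{lemma}\label{lin}
Fix $\lambda>0$ and a symmetric positive definite matrix $M$. There are constants $s_0,C>0$ such that the following holds whenever \eqref{H} is satisfied with $s\le s_0$.
\begin{description}
\item[i)] If $\tau\in\Theta$ and $\|a(\tau)\|\le\lambda s$, then $\tau\in U$ and $\|\tau-\theta_0\|\le Cs$.
\item[ii)] If in addition a matrix $A$ satisfies $\|A-M\|\le\lambda s$ and $\|\nabla a(\tau)Aa(\tau)\|\le\lambda s^2$, then $\|\tau-\theta_0+L_M\,\nu\Phi_0\|\le Cs^2$.
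\end{description}
\end{lemma}

\noindent\textit{Proof.} Take $0<s_0<\min\{1,c/(\lambda+2)\}$. Outside $U$, Lemma \ref{cover} and \eqref{H} give $\|a\|\ge c-2s>\lambda s$. Hence $\tau\in U$. Put $u=\tau-\theta_0$, apply Taylor's inequality at $\theta_0$ to $\nabla\Phi(\cdot,x)$ and $\Phi(\cdot,x)$, and integrate against $\nu$. Using \eqref{H}, which includes $\nu\kappa\le K$, we get
\begin{align}
\|\nabla a(\tau)-D\|&\le2s+K\|u\|,\label{T1}\\
\|a(\tau)-\nu\Phi_0-D^\top u\|&\le s^2+s\|u\|+K\|u\|^2.\label{T2}
\end{align}
Since $\|u\|\le1$ and $K\|u\|\le\sigma/2$, inequality \eqref{T2} implies
\[ \sigma\|u\|\le\|D^\top u\|\le(\lambda+3)s+\tfrac\sigma2\|u\|, \]
which proves i).

The right sides of \eqref{T1} and \eqref{T2} are now $O(s)$ and $O(s^2)$, with constants depending only on $\lambda$ and the model. Under the hypotheses of ii), it follows that $DM-\nabla a(\tau)A=O(s)$, and so
\[ DMa(\tau)=\big(DM-\nabla a(\tau)A\big)a(\tau)+\nabla a(\tau)Aa(\tau)=O(s^2). \]
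Thus $L_Ma(\tau)=O(s^2)$. On the other hand, \eqref{T2} and $L_MD^\top=I$ give $L_Ma(\tau)=L_M\,\nu\Phi_0+u+O(s^2)$. This proves ii). \hfill$\square$

\subsection{Proofs}

All constants below, including those in $O(\cdot)$, are nonrandom and independent of $m$ and $n$.

\medskip
\noindent\textbf{Proof of Theorem \ref{bound}:} For small $t\ge0$, condition \eqref{H} holds with $\nu=\mu_t$, $a=F(\cdot,\mu_t)$ and $s=t\|\mu(gY)\|$. By \eqref{res} and Lemma \ref{lin} i), any minimizer $\tau=\overline\theta_M(\mu_t)$ lies in $U$, so $\nabla a(\tau)Ma(\tau)=0$. Part ii) gives
\[ \overline\theta_M(\mu_t)=\theta_0-t\,L_M\,\mu(\Phi_0g)+O(t^2). \]
Hence $\ell=-L_M\Phi_0$, whose covariance matrix is $L_MVL_M^\top$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} Since $\mu\kappa^2<\infty$, dominated convergence shows that the covariance matrix of $\Phi(\theta,X_1)$ is continuous on $\Theta$ and $C^1$ on $\mathcal N$. So is its inverse $W$, which is therefore Lipschitz on $U$. Define
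\[
s=\|\mu_nY-\mu Y\|+\|\hat W-W\|_\Theta+\Big(\varphi_m^{-1}\mu_n\kappa_m+\|\hat W_m-\hat W\|_\Theta\Big)^{1/2}.
\]
We claim that
\begin{equation}\label{sure}
\|\hat\theta_m-T_n\|\le Cs^2.
\end{equation}
The left side is at most $\operatorname{diam}\Theta+\|L\|s$, so the claim is immediate when $s$ exceeds any given positive constant. We may thus suppose that $s$ is below a small constant. Then \eqref{H} holds for $\nu=\mu_n$ and $a=a_m$, and $\|\hat W_m-W\|_\Theta\le s$.

By \eqref{res} with $A=I$ and Lemma \ref{lin} i), we have $\tilde\theta_m\in U$ and $\tilde\theta_m=\theta_0+O(s)$. Hence
\[ \tilde W_m=W(\tilde\theta_m)+O(s)=V^{-1}+O(s). \]
For small $s$, the eigenvalues of $\tilde W_m$ therefore lie in a fixed compact subinterval of $(0,\infty)$, and \eqref{res} gives $a_m(\hat\theta_m)=O(s)$. By Lemma \ref{lin} i), $\hat\theta_m$ lies in the open set $U$, so it satisfies the first order condition $\nabla a_m(\hat\theta_m)\tilde W_ma_m(\hat\theta_m)=0$. Lemma \ref{lin} ii), with $A=\tilde W_m$ and $M=V^{-1}$, gives \eqref{sure}.

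It remains to integrate. For i.i.d.\ centered real variables $Z_i$,
\[ \E\Big(\frac1n\sum_{i=1}^nZ_i\Big)^4=\frac{\E Z_1^4+3(n-1)(\E Z_1^2)^2}{n^3}\le\frac{3\,\E Z_1^4}{n^2}. \]
Applied to each coordinate of $Y-\mu Y$, this gives $\E\|\mu_nY-\mu Y\|^4=O(n^{-2})$. By convexity, $\E(\mu_n\kappa_m)^2\le\E\,\kappa_m(X_1)^2=O(1)$. Together with Assumption 8, these bounds give
\begin{equation}\label{mom}
\E s^4=O(n^{-2}+\varphi_m^{-2}).
\end{equation}
Now \eqref{sure} and \eqref{mom} bound the first term of \eqref{result}. The second term is the special case $\Phi_m=\Phi$, $\hat W_m=\hat W$. The bound on $\hat\theta_m-\hat\theta$ follows from the triangle inequality. Finally, if $n\to\infty$ and $n/\varphi_m^2\to0$, then $\sqrt n(\hat\theta_m-T_n)\to0$ in $L^2$. So $\sqrt n(\hat\theta_m-\theta_0)$ has the same limit law and limit variance as $\sqrt n(T_n-\theta_0)$. \hfill$\square$

\medskip
\noindent\textbf{Proof of Corollary \ref{cue}:} Add $\|\nabla\hat W-\nabla W\|_{\mathcal N}+\|\nabla\hat W_m-\nabla\hat W\|_{\mathcal N}^{1/2}$ to $s$. Assumptions 8 and 9 show that \eqref{mom} still holds. As before, it suffices to prove \eqref{sure} for the approximate CUE $\tau$ when $s$ is small.

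The map $W$ is continuous and positive definite on the compact set $\Theta$, and $\|\hat W_m-W\|_\Theta\le s$. Hence \eqref{res} applies to $A(\cdot)=\hat W_m(\cdot)$ with fixed $w_\pm$, and $a_m(\tau)=O(s)$. Lemma \ref{lin} i) gives $\tau\in U$ and $\tau=\theta_0+O(s)$, so $\hat W_m(\tau)=V^{-1}+O(s)$. Since $\|\nabla\hat W_m\|_U\le\|\nabla W\|_U+s=O(1)$, the first order condition reads
\[
2\,\nabla a_m(\tau)\hat W_m(\tau)a_m(\tau)=-\Big(a_m(\tau)^\top\,\partial_j\hat W_m(\tau)\,a_m(\tau)\Big)_{1\le j\le d}=O(s^2).
\]
Lemma \ref{lin} ii), with $A=\hat W_m(\tau)$ and $M=V^{-1}$, gives \eqref{sure}. \hfill$\square$

\end{document}
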